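# Exactness of Invariant Finite Belief Sets Is Harder to Decide than Halting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that designs its own sensor can confine its beliefs to a finite set of its choosing. The method of invariant finite belief sets uses this freedom to approximate the simultaneous perception-action design problem, and in some instances a well-chosen set loses nothing. We ask whether these instances can be recognized. From any integer polynomial, we construct a two-action model that admits an exact finite belief set if and only if the polynomial is bounded above on the nonnegative integers. It follows that deciding whether an exact set exists is $\Sigma^0_2$-complete, and so remains undecidable given an oracle for the halting problem. This holds with a fixed number of states, costs in $\{0,1,2\}$, any rational discount factor in $(0,1)$, and arbitrarily cheap information. Finally, we prove that verifying a given set is $\Pi^0_1$-complete, and that not even the busy beaver function bounds the size of the smallest exact set.

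*Keywords:* Perception and sensing; Rational inattention; Undecidability.

## 1. Introduction

A decision maker who pays for information has reason to fall into a routine. It gathers evidence until it reaches one of a few familiar states of knowledge, acts, and begins again. For an autonomous system, such a routine is valuable because the sensor, the filter, and the controller can then be stored in a finite table.

Hibbard, Tanaka and Topcu (2021) turned this idea into an algorithm. Their simultaneous perception-action design (SPADE) problem charges the agent for the directed information between states and observations, in the tradition of Sims (2003) and Shafieepoorfard, Raginsky and Meyn (2016). Their *method of invariant finite belief sets* admits only those sensors whose posteriors lie in a prescribed finite set. Under a regularity assumption, they show that the resulting loss vanishes as the set becomes dense, and they leave the choice of a good set to future work.

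A good set need not be dense. In static problems, the optimal posteriors stay fixed while the prior moves within their convex hull (Caplin, Dean and Leahy, 2019). This invariance can persist over time: the Markovian solutions studied by Steiner, Stewart and Matějka (2017) and Miao and Xing (2024) use one posterior per action. In such cases a finite set is *exact*, that is, it attains the optimal cost of the unrestricted problem. We ask whether one can tell from the model that an exact set exists, and how large that set may have to be.

Related questions have a long history for partially observable Markov decision processes (POMDPs), where the sensor is fixed. Sondik (1978) identified a class of policies with finite representations, and Kutay, Eryilmaz and Shroff (2026) bound the loss caused by finite memory. Madani, Hanks and Condon (2003) derived the undecidability of discounted threshold problems from that of probabilistic automata, which persists in fixed dimension (Blondel and Canterini, 2003). Since discounted values can be approximated, these threshold problems lie on the first level of the arithmetical hierarchy. Completeness for the second level is known for undiscounted problems, such as the emptiness of probabilistic Büchi automata (Chadha, Sistla and Viswanathan, 2011). More recently, Liu (2026) proved hardness results for Bayesian choice from a given, succinctly described signal. We know of no earlier undecidability result for the SPADE problem.

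The reductions from probabilistic automata store a computation in a belief and forbid the agent to look at the state. A SPADE agent may look at anything, and weak observations cost it only a second-order amount. Its observations then alter the stored computation in a way that depends on the unknown value function.

We construct a model that tolerates these alterations. The agent plays a sequence of rounds. In each round it selects a vector $x$ of nonnegative integers, and it is then offered a bet whose advantage is nominally proportional to $rf(x)-1$. Here $f$ is a given polynomial and $r$ is a ratio of probabilities in the agent's belief. We show that optimal perception cannot stop $r$ from decaying, and that an optimal agent never prolongs a round indefinitely. Play therefore ends in bounded time exactly when $f$ is bounded above (Theorem 1). This determines the degree of undecidability of exactness (Theorem 2).

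## 2. Notation

We write $\mathbb N=\{0,1,\dots\}$, and $\Delta(X)$ for the probability distributions on a finite set $X$. Logarithms are natural, $H$ is entropy, and $D(\cdot\|\cdot)$ is relative entropy. Products, quotients, exponentials, logarithms, and inequalities of vectors are entrywise, and $\langle\cdot,\cdot\rangle$ is the inner product.

A decision problem is in $\Pi^0_1$ if it has the form $\forall j\,R$ with $R$ decidable, and in $\Sigma^0_2$ if it has the form $\exists i\,\forall j\,R$. Completeness refers to computable many-one reductions. An oracle for the halting problem decides every $\Pi^0_1$ problem, but no $\Sigma^0_2$-complete problem (Soare, 1987).

## 3. Exact Perception-Action Design

### 3.1 Perception Model

A *perception MDP* consists of finite sets $S$ and $A$ of states and actions, column-stochastic transition matrices $T_a$, cost vectors $C_a\ge0$, and an initial prior $b_1\in\Delta(S)$. The discount factor is $\gamma\in(0,1)$ and the price of information is $\beta>0$.

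At a prior $b$, the agent chooses a *split*. This is a finite family of distinct posterior-action pairs $(p_j,a_j)$ with weights $q_j>0$ such that $\sum_jq_jp_j=b$. The split is realized by the sensor $\mathcal P(j|s,b)=q_jp_j(s)/b(s)$. After observing $j$, the agent takes action $a_j$ and moves to the prior $T_{a_j}p_j$.

A *strategy* assigns a split to each history. The optimal cost is the unique bounded solution of

$$V^*(b)=\inf\sum_jq_j\big[\beta D(p_j\|b)+\langle p_j,C_{a_j}\rangle+\gamma V^*(T_{a_j}p_j)\big],\tag{1}$$

where the infimum is over splits of $b$ (Hibbard et al., 2021, Theorem 1). By Carathéodory's theorem, allowing a continuum of observations does not change this infimum. A strategy is optimal if and only if its split attains (1) at every history it reaches.

It is convenient to set $c_a=(C_a-1)/\beta$ and $V=\big(V^*-\frac1{1-\gamma}\big)/\beta$. Then $V$ solves (1) with costs $c_a$ and price $1$. Equivalently,

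$$V(b)-H(b)=\inf\sum_jq_jG_{a_j}(p_j),\qquad G_a(p)\triangleq\langle p,c_a\rangle+\gamma V(T_ap)-H(p).\tag{2}$$

### 3.2 Main Problem

Let $\hat{\mathcal B}\subset\Delta(S)$ be a finite set containing the vertices of the simplex. The method of invariant finite belief sets solves (1) under the constraint $p_j\in\hat{\mathcal B}$. Its value $\tilde V(b_1)$ is the minimum cost of a strategy whose posteriors all lie in $\hat{\mathcal B}$.

We call $\hat{\mathcal B}$ *exact* if $\tilde V(b_1)=V^*(b_1)$. Thus an exact set exists if and only if some optimal strategy uses finitely many posteriors. Our main problem, for fixed $\gamma$ and $\beta$, is the following.

> **EXACT.** Given a perception MDP with rational $T_a$, $C_a$, and $b_1$, decide whether an exact set exists.

**Remark 1.** Three boundary cases are easy. If $\beta=0$, the vertices form an exact set. If $\gamma=0$, it suffices to add the posteriors of one optimal split of $b_1$. If $|A|=1$, Lemma 1(b) below shows that the agent observes nothing, so an exact set exists if and only if $\{T_a^tb_1:t\in\mathbb N\}$ is finite. This can be read off from the minimal polynomial of $b_1$ under $T_a$.

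### 3.3 Optimality Conditions

Parts (a) and (b) of the next lemma are the dynamic logit rule of Steiner et al. (2017), and the convexity behind (b) and (c) is used by Miao and Xing (2024). We prove the lemma in the form that we need.

**Lemma 1.** *The infimum in (2) is attained, and there is a compact set $\mathcal V\subset\mathbb R^S$ with the following properties.*

*(a) $V(b)=\min_{v\in\mathcal V}\langle b,v\rangle$, and $\mathcal V$ consists exactly of the vectors*

$$-\log\sum_aq_a\exp(-c_a-\gamma T_a^\top v_a),\qquad q\in\Delta(A),\ v_a\in\mathcal V.\tag{3}$$

*(b) An optimal split of $b$ has at most one posterior $p_a$ for each action $a$. For each action used, let $q_a$ be its weight, let $v_a\in\mathcal V$ attain $V(T_ap_a)$, and put $y_a=c_a+\gamma T_a^\top v_a$. Then*

$$p_a=\frac{b\,e^{-y_a}}{\sum_{a'}q_{a'}e^{-y_{a'}}}.\tag{4}$$

*(c) If $v\in\mathcal V$ attains $V(b)$, then $V(p)\ge\langle p,v\rangle-D(p\|b)$ whenever $\operatorname{supp}p\subseteq\operatorname{supp}b$.*

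**Proof:** See Appendix A. $\Box$

The posteriors (4) depend on $V$. In some models, however, the sign of $V$ can be determined from the explicit quantities

$$Z_a(b)\triangleq\langle b,e^{-c_a}\rangle,\qquad N_a(b)\triangleq T_a\big(be^{-c_a}/Z_a(b)\big).$$

The *nominal orbit* of $b$ is the smallest set that contains $b$ and is closed under the maps $N_a$. The next lemma is a dynamic version of the test for unused actions in Caplin et al. (2019).

**Lemma 2.** *Suppose that there is an action $0$ with $c_0=0$. Then $V\le0$, and:*

*(a) if $Z_a(b')\le1$ for all $a$ and all $b'$ in the nominal orbit of $b$, then $V(b)=0$;*

*(b) if $\log Z_a(b)>\gamma V(N_a(b))$ for some $a$, then $V(b)<0$.*

**Proof:** See Appendix A. $\Box$

## 4. Undecidability of Exactness

Fix a rational number $\rho>1$, and put $L=\log\rho$ and $\beta=1/L$. These prices are dense in $(0,\infty)$, and $\rho=2$ corresponds to one unit of cost per bit.

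### 4.1 A Perception MDP for a Polynomial

Let $k\ge1$ and $E=\{\alpha\in\mathbb N^k:\sum_i\alpha_i\le d\}$. Let $f(x)=\sum_{\alpha\in E}f_\alpha x^\alpha$ have integer coefficients. Define the rational constants

$$K=2\rho^4,\quad\lambda=\frac1{16K},\quad\eta=\frac1{2K^2},\quad\mu=\frac{\lambda}{2^{d+1}},\quad\varepsilon=\frac1{2\max\{1,\max_\alpha|f_\alpha|\}}.$$

The perception MDP $\mathcal M_f$ has actions $A=\{0,1\}$. Each state is a triple consisting of a mode, a label, and a coin.

**Modes.** The mode changes deterministically according to the following table. We call $1,\dots,k$ the *counting modes*.

| Current mode | After action 0 | After action 1 |
|---|---|---|
| gate | end | $1$ |
| $i\in\{1,\dots,k\}$ | $i+1$, or test if $i=k$ | $i$ |
| test | end | gate |
| end | end | end |

**Labels.** The label lies in $\{\mathrm{null},\mathrm{slow},\mathrm{fast}\}\cup E$. If the next mode is end, the next label is null. Otherwise the label moves as follows, and all remaining probability goes to null.

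- Slow moves to slow with probability $\mu$.
- Fast moves to fast with probability $\mu\eta$ and to slow with probability $\mu(1-\eta)$. At the gate, it also moves to $(0,\dots,0)\in E$ with probability $\mu$.
- In mode $i$ under action 0, a label $\alpha\in E$ moves to $\alpha$ with probability $\mu$.
- In mode $i$ under action 1, a label $\alpha\in E$ moves to $\alpha+j\mathbf 1_i$ with probability $\mu\binom{\alpha_i+j}{\alpha_i}$, for each $j\ge0$ with $\alpha+j\mathbf 1_i\in E$. Here $\mathbf 1_i$ is the $i$th unit vector.

From any label, the listed probabilities sum to at most $2^{d+1}\mu=\lambda$. The last rule implements the substitution $x_i\mapsto x_i+1$ on monomials. Evaluating polynomials by such matrices is a standard device for probabilistic automata; see, e.g., Bell (2022).

**Coins.** The coin lies in $\{+,-\}$ and is drawn afresh at each step. Given the new mode and the new label $h$, it equals $+$ with probability

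$$\frac{1+\varepsilon w(h)}{1+\rho}\ \text{ in the test mode},\qquad\frac1{1+\rho}\ \text{ in every other mode},\tag{5}$$

where $w(\mathrm{null})=0$, $w(\mathrm{slow})=w(\mathrm{fast})=-1$, and $w(\alpha)=f_\alpha$. The current coin never affects a transition.

**Costs.** In the gate and test modes, action 1 is a bet that costs $0$ if the coin is $+$ and $2$ otherwise. Every other cost is $1$. Thus $c_0=0$, and $e^{-c_1}$ equals $\rho$ on a winning bet and $1/\rho$ on a losing one.

We call a belief *regular* if it is concentrated on one mode and its coin has the conditional law (5). The initial prior $b_1$ is the regular belief with mode gate and label fast. Every prior reached by any strategy is then regular. We write $\nu_m$ for the regular belief with mode $m$ and label null.

### 4.2 Nominal Beliefs

Let $b(h)$ denote the probability of the label $h$ under $b$, and define

$$u(b)=1-b(\mathrm{null}),\qquad r(b)=\frac{b(\mathrm{fast})}{b(\mathrm{fast})+b(\mathrm{slow})}.$$

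We use $r(b)$ only when $b(\mathrm{fast})>0$. For regular $b$, substituting (5) gives

$$Z_1(b)=1+\varepsilon\big(1-\rho^{-1}\big)\sum_hb(h)w(h)\quad\text{in the test mode},\tag{6}$$

and $Z_a(b)=1$ for every other combination of mode and action.

**Lemma 3.** *In $\mathcal M_f$, the following hold.*

*(a) Every regular $b$ satisfies $-Lu(b)/(1-\gamma)\le V(b)\le0$.*

*(b) Let $b$ be a regular belief at the gate with $b(\mathrm{fast})>0$. If $r(b)f(x)\le1$ for all $x\in\mathbb N^k$, then $V(b)=V(N_1(b))=0$. Otherwise, $V(b)<0$.*

**Proof:** See Appendix B. $\Box$

### 4.3 Optimal Beliefs

Once $V$ is negative, the optimal beliefs may leave the nominal orbit. Three estimates control them well enough for our purposes. In each, $b$ is a regular belief, $(p_a,a)$ belongs to an optimal split of $b$ with weight $q_a>0$, and $b'=T_ap_a$.

The first estimate shows that perception cannot offset the decay of $u$ and $r$.

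**Lemma 4.** *We have $b/K\le p_a\le Kb$ and $u(b')\le u(b)/16$. If $b(\mathrm{fast})>0$ and the mode of $b'$ is not end, then $b'(\mathrm{fast})>0$ and $r(b')\le r(b)/2$.*

The second shows that the agent enters a round only if the round is strictly profitable.

**Lemma 5.** *If $b$ is at the gate and $a=1$, then $V(b')\le-2q_1\big(\frac{\rho-1}{\rho+1}\big)^2<0$.*

Since counting carries no extra cost, an optimal agent might conceivably keep counting forever with ever smaller probability. It would then use infinitely many beliefs whatever $f$ is. The third estimate will exclude this, because it applies to every outcome of the split, however unlikely.

**Lemma 6.** *If $b$ is in a counting mode, then $V(b')\le V(b)/2$.*

**Proofs:** See Appendix B. $\Box$

### 4.4 Existence of Exact Sets

**Theorem 1.** *For every $\gamma\in(0,1)$, the following hold for $\mathcal M_f$.*

*(a) If $f$ is bounded above on $\mathbb N^k$, then every optimal strategy reaches the mode end in bounded time and uses finitely many posteriors.*

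*(b) Otherwise, every optimal strategy uses infinitely many posteriors and infinitely many different sensors.*

*In particular, $\mathcal M_f$ has an exact set if and only if $f$ is bounded above on $\mathbb N^k$.*

**Proof:** Fix an optimal strategy. By Lemma 1(b), each history has at most two successors. By Lemma 4, the priors $b_1,b_2,\dots$ along any path that avoids the mode end satisfy

$$u(b_t)\le16^{1-t},\qquad0<r(b_t)\le2^{1-t}.\tag{7}$$

(a) Suppose that some infinite path avoids the mode end. Whenever $b_t$ is at the gate, the path takes action 1, so $V(b_{t+1})<0$ by Lemma 5.

Let $p$ be the posterior at such a time $t$, and let $\bar b$ be the regular belief at the gate with the same label distribution as $p$. Multiplying $\bar b$ by $e^{-c_1}$ changes only the law of the coin, which the transitions ignore. Hence $b_{t+1}=T_1p=N_1(\bar b)$. Lemma 4 and (7) give $0<r(\bar b)\le K^22^{1-t}$. Since $f$ is bounded above, Lemma 3(b) would give $V(b_{t+1})=0$ if $t$ were large. The path therefore has a last visit to the gate, say at time $t$.

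The test mode leads only to gate or end, so the path remains in counting modes after time $t$. Lemma 3(a), Lemma 6, and (7) now give

$$-\frac{L\,16^{-j}}{1-\gamma}\le V(b_{t+1+j})\le2^{-j}V(b_{t+1})\qquad\text{for all }j\ge0.$$

As $V(b_{t+1})<0$, this fails for large $j$.

Thus every infinite path reaches the mode end. By König's lemma, only finitely many histories lie outside that mode. Inside it, the prior is $\nu_{\rm end}$ and both $c_a$ and $V$ vanish, so the only optimal posterior is $\nu_{\rm end}$.

(b) Consider a history whose prior $b$ is at the gate. Since $r(b)>0$ and $f$ is unbounded above, Lemma 3(b) gives $V(b)<0$. The continuation of the strategy has cost $V(b)$, and this cost is an expected discounted sum of terms

$$D(p\|b')+\langle p,c_a\rangle\ge-\log Z_a(b').$$

The right side is zero unless action 1 is taken in the test mode. Some continuation therefore takes that action and returns to the gate. Repeating the argument yields a path that visits the gate infinitely often.

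By (7), this path contains infinitely many different priors. Each prior after the first is the image of a posterior under $T_0$ or $T_1$, so the path also contains infinitely many different posteriors.

Finally, let $s=(\mathrm{gate},\mathrm{null},+)$, which has positive probability at every visit to the gate after the first. At these visits, $0<q_1=O(u(b_t))$ by Lemmas 3(a), 4, and 5. The sensor recommends action 1 in state $s$ with probability $q_1p_1(s)/b_t(s)\in(0,Kq_1]$. These probabilities are positive and tend to zero, so they take infinitely many values. $\Box$

### 4.5 Degree of Undecidability

We use two classical facts about the standard enumeration $\mathcal W_0,\mathcal W_1,\dots$ of the recursively enumerable subsets of $\mathbb N$. First, $\{n:\mathcal W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete and $\{n:\mathcal W_n=\emptyset\}$ is $\Pi^0_1$-complete (Soare, 1987). Second, by the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is a single integer polynomial $P$ such that, for every $n$,

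$$\mathcal W_n=\{x_1\in\mathbb N:\ P(n,x_1,\dots,x_k)=0\text{ for some }x_2,\dots,x_k\in\mathbb N\}.$$

**Theorem 2.** *Fix rational numbers $\gamma\in(0,1)$ and $\rho>1$, and let $\beta=1/\log\rho$.*

*(a) EXACT is $\Sigma^0_2$-complete.*

*(b) Deciding whether a given set $\hat{\mathcal B}$ of rational beliefs is exact is $\Pi^0_1$-complete.*

*(c) No total function that is computable with an oracle for the halting problem bounds the size of the smallest exact set on all instances that have one.*

*All three statements remain true for instances with two actions, costs in $\{0,1,2\}$, and a fixed number of states.*

**Proof:** (a) For hardness, put

$$f_n(x)=(x_1+2)\big(1-P(n,x)^2\big).$$

This equals $x_1+2$ at the zeros of $P(n,\cdot)$ in $\mathbb N^k$ and is nonpositive at all other points of $\mathbb N^k$. By Theorem 1, $\mathcal M_{f_n}$ has an exact set if and only if $\mathcal W_n$ is finite. The instance is computable from $n$. Since $k$ and $d$ can be chosen independently of $n$, so can the number of states.

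For membership, we first note that $V$ is computable to any accuracy, uniformly in the instance. Indeed, unrolling (3) to depth $t$ and replacing the remaining vectors by zero changes $V$ by at most $\gamma^t\max_a\|c_a\|_\infty/(1-\gamma)$. What remains is the minimum of a computable continuous function over a finite product of simplices, and such minima are computable (Weihrauch, 2000).

Given $M$, consider pairs $(p_1,a_1),\dots,(p_M,a_M)$ and weights $q^0,\dots,q^M\in\Delta(\{1,\dots,M\})$. Put $b^0=b_1$ and $b^i=T_{a_i}p_i$ for $i\ge1$. Let $\Phi_M$ be the minimum over these choices of

$$\sum_{i=0}^M\Big(\Big\|b^i-\sum_jq^i_jp_j\Big\|_1+\Big|V(b^i)-H(b^i)-\sum_jq^i_jG_{a_j}(p_j)\Big|\Big).$$

The minimum is attained by compactness, and it is computable uniformly in $M$ and the instance. By (2), $\Phi_M=0$ if and only if some optimal strategy uses at most $M$ posterior-action pairs. The vanishing of a computable real is a $\Pi^0_1$ condition, so the statement $\exists M\,(\Phi_M=0)$ is $\Sigma^0_2$.

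(b) Value iteration over $\hat{\mathcal B}$ solves linear programs with rational constraints and computable objectives. Hence $\tilde V(b_1)-V^*(b_1)$ is a computable real, which gives membership.

For hardness, take $\mathcal M_{f_n}$ and let $\hat{\mathcal B}$ consist of the vertices, $b_1$, and $\nu_{\rm end}$. Note that $r(b_1)=1$. If $\mathcal W_n=\emptyset$, then $V(b_1)=0$ by Lemma 3(b). It is then optimal to observe nothing and always take action 0, so $\hat{\mathcal B}$ is exact.

If $\mathcal W_n\ne\emptyset$, then $f_n\ge2$ somewhere and $V(b_1)<0$. Every optimal strategy therefore reaches mode 1. By Lemma 4, its posteriors there give positive probability to both values of the coin, so they lie outside $\hat{\mathcal B}$.

(c) Given such a bound $B$ for an instance, the oracle could decide whether $\Phi_{|A|B}=0$. It would thereby decide EXACT, contradicting (a). $\Box$

The busy beaver function is computable with a halting oracle, so part (c) applies to it. The proof of (b) also shows that the threshold question $V^*(b_1)<1/(1-\gamma)$ is undecidable.

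## 5. Example: Sums of Three Cubes

The model $\mathcal M_f$ has $2(k+3)\big(3+\binom{k+d}{k}\big)$ states. For instance, $f(x)=x$ gives a model with 40 states in which every finite belief set incurs a positive loss.

For a less transparent case, consider

$$f(x,y,z)=(x+y+z)\Big(1-\big((x^3+y^3-z^3)^2-9\big)^2\Big).$$

This polynomial is unbounded above on $\mathbb N^3$ exactly when $x^3+y^3-z^3=\pm3$ has infinitely many solutions in $\mathbb N^3$. After changing signs, that is equivalent to $X^3+Y^3+Z^3=3$ having infinitely many integer solutions.

Here $k=3$ and $d=13$. We thus obtain an explicit perception MDP, with two actions and 6756 states, that has an exact belief set if and only if $3$ is a sum of three integer cubes in only finitely many ways. A conjecture of Heath-Brown (1992) predicts that it has no exact set.

## 6. Conclusion and Future Work

We asked whether one can recognize the instances on which the method of invariant finite belief sets can be made exact. Although the optimal cost can be computed to any accuracy, this recognition problem is $\Sigma^0_2$-complete. Consequently, neither the existence nor the absence of an exact set can always be established by a mechanically checkable certificate. Any decidable sufficient condition for exactness must miss some instances.

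Our construction uses deterministic modes and an exactly balanced bet at the gate. It does not settle the problem for strictly positive transition matrices, or describe what happens for generic parameters. The smallest number of states that yields undecidability is also unknown.

Finally, we have measured exactness by the cost from the initial prior. One could instead require $\tilde V=V^*$ at every prior $T_ap$ with $p\in\hat{\mathcal B}$ and $a\in A$, including those that no optimal strategy reaches. We leave the decidability of that stronger property open.

## References

Bell, P. C. (2022). Polynomially ambiguous probabilistic automata on restricted languages. *Journal of Computer and System Sciences*, 127.

Blondel, V. D., and Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36.

Caplin, A., Dean, M., and Leahy, J. (2019). Rational inattention, optimal consideration sets, and stochastic choice. *Review of Economic Studies*, 86(3).

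Chadha, R., Sistla, A. P., and Viswanathan, M. (2011). Power of randomization in automata on infinite strings. *Logical Methods in Computer Science*, 7(3).

Heath-Brown, D. R. (1992). The density of zeros of forms for which weak approximation fails. *Mathematics of Computation*, 59.

Hibbard, M., Tanaka, T., and Topcu, U. (2021). Simultaneous perception-action design via invariant finite belief sets. arXiv:2109.05073.

Kutay, E., Eryilmaz, A., and Shroff, N. (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Liu, Y. (2026). On the complexity of Bayesian signal processing. arXiv:2608.29840.

Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.

Miao, J., and Xing, H. (2024). Dynamic discrete choice under rational inattention. *Economic Theory*. doi:10.1007/s00199-023-01512-1.

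Shafieepoorfard, E., Raginsky, M., and Meyn, S. P. (2016). Rationally inattentive control of Markov processes. *SIAM Journal on Control and Optimization*, 54(2).

Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics*, 50(3).

Soare, R. I. (1987). *Recursively Enumerable Sets and Degrees*. Springer.

Sondik, E. J. (1978). The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research*, 26(2).

Steiner, J., Stewart, C., and Matějka, F. (2017). Rational inattention dynamics: Inertia and delay in decision-making. *Econometrica*, 85(2).

Weihrauch, K. (2000). *Computable Analysis*. Springer.

## Appendix A. Proofs of Lemmas 1–2

**Proof of Lemma 1.** Put $U=V-H$. A mixture of splits of two priors is a split of the mixed prior, so (2) shows that $U$ is convex. Write

$$G_a(p)=\langle p,c_a\rangle+\gamma U(T_ap)+\gamma\big[H(T_ap)-H(p)\big]-(1-\gamma)H(p).$$

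The bracket is convex, because $\sum_jq_jD(T_ap_j\|T_ab)\le\sum_jq_jD(p_j\|b)$ whenever $b=\sum_jq_jp_j$. Hence $G_a$ is strictly convex, and merging two posteriors with the same action strictly improves a split. This proves the first claim of (b). It also shows that $V$ is the fixed point of the contraction $\Gamma$ obtained by restricting the Bellman operator to splits with at most one posterior per action.

Now assign a distribution $q^\sigma\in\Delta(A)$ to every finite word $\sigma$ over $A$. The equations

$$v^\sigma=-\log\sum_aq^\sigma_a\exp(-c_a-\gamma T_a^\top v^{\sigma a})$$

define a $\gamma$-contraction on bounded families $(v^\sigma)$, and so have a unique bounded solution. Let $\mathcal V$ be the set of all vectors obtained at the empty word. This vector is a uniform limit of continuous functions of $(q^\sigma)$ in the product topology, so $\mathcal V$ is compact. Property (3) holds by construction.

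Put $W(b)=\min_{v\in\mathcal V}\langle b,v\rangle$. We show that $\Gamma W=W$. Given $q\in\Delta(A)$ and vectors $v_a\in\mathcal V$, define

$$y_a=c_a+\gamma T_a^\top v_a,\qquad Y=\sum_aq_ae^{-y_a},\qquad\mathcal P^\circ(a|s)=q_ae^{-y_a(s)}/Y(s).$$

A split of $b$ with weights $q$, posteriors $p_a$, and sensor $\mathcal P$ satisfies

$$\sum_aq_a\big[D(p_a\|b)+\langle p_a,y_a\rangle\big]=\langle b,-\log Y\rangle+\sum_sb(s)D\big(\mathcal P(\cdot|s)\,\|\,\mathcal P^\circ(\cdot|s)\big).\tag{8}$$

Choose each $v_a$ to attain $W(T_ap_a)$. Since $-\log Y\in\mathcal V$, identity (8) gives $\Gamma W\ge W$.

Conversely, choose $q$ and the $v_a$ so that $-\log Y$ attains $W(b)$. The sensor $\mathcal P^\circ$ generates a split with some weights $q'$. Its cost under the continuation value $W$ is at most

$$\sum_{s,a}b(s)\mathcal P^\circ(a|s)\Big[\log\frac{\mathcal P^\circ(a|s)}{q'_a}+y_a(s)\Big]=\langle b,-\log Y\rangle-D(q'\|q)\le W(b).$$

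Thus $W=\Gamma W=V$, and the infimum is attained. This proves (a). For an optimal split, the left side of (8) equals $V(b)\le\langle b,-\log Y\rangle$. Hence $\mathcal P=\mathcal P^\circ$ on $\operatorname{supp}b$, which is (4).

For (c), the vector $b_\tau=b-\tau(p-b)$ is a belief for small $\tau>0$. Convexity of $U$ and the inequality $V(b_\tau)\le\langle b_\tau,v\rangle$ give

$$U(p)\ge U(b)+\frac{U(b)-U(b_\tau)}\tau\ge U(b)+\langle p-b,v\rangle+\frac{H(b_\tau)-H(b)}\tau.$$

Letting $\tau\to0$ yields $U(p)\ge\langle p,v+\log b\rangle$, with the sum taken over $\operatorname{supp}b$. Adding $H(p)$ proves (c). $\Box$

**Proof of Lemma 2.** Concentrating every $q^\sigma$ on action 0 shows that $0\in\mathcal V$. Hence $V\le0$.

(a) Let $\theta$ be the supremum of $\log\langle b',e^{-v}\rangle$ over $v\in\mathcal V$ and $b'$ in the nominal orbit of $b$. It is finite because $\mathcal V$ is bounded. Write $v$ in the form (3). Jensen's inequality, applied to the exponential and then to the concave map $z\mapsto z^\gamma$, gives

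$$\langle b',e^{-v}\rangle\le\sum_aq_a\big\langle b'e^{-c_a},(T_a^\top e^{-v_a})^\gamma\big\rangle\le\sum_aq_aZ_a(b')\langle N_a(b'),e^{-v_a}\rangle^\gamma\le e^{\gamma\theta}.$$

Thus $\theta\le\gamma\theta$, and so $\theta\le0$. It follows that $\langle b,v\rangle\ge-\log\langle b,e^{-v}\rangle\ge0$ for all $v\in\mathcal V$.

(b) If $a=0$, observing nothing gives $V(b)\le\gamma V(N_0(b))<0$. Otherwise, let $v'\in\mathcal V$ attain $V(N_a(b))$ and put $y=c_a+\gamma T_a^\top v'$. By Jensen's inequality,

$$\langle b,e^{-y}\rangle\ge Z_a(b)\,e^{-\gamma V(N_a(b))}>1.$$

For $q\in[0,1]$, the vector $-\log(1-q+qe^{-y})$ lies in $\mathcal V$ by (3). Its inner product with $b$ vanishes at $q=0$ and has derivative $1-\langle b,e^{-y}\rangle<0$ there. Hence $V(b)<0$. $\Box$

## Appendix B. Proofs of Lemmas 3–6

**Proof of Lemma 3.** (a) The nominal orbit of $\nu_m$ consists of beliefs $\nu_{m'}$, on which every $Z_a$ equals $1$. So $V(\nu_m)=0$ by Lemma 2(a). A regular belief $b$ in mode $m$ is a mixture of $\nu_m$, with weight $1-u(b)$, and another belief. The function $V$ is concave by Lemma 1(a), and $V\ge-L/(1-\gamma)$ because $c_a\ge-L$. This gives the lower bound. The upper bound is in Lemma 2.

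(b) Follow the maps $N_a$ from $b$. In the mode end, the belief is $\nu_{\rm end}$ forever. At the gate, multiplication by $e^{-c_1}$ leaves the label distribution unchanged. In the counting modes, $N_a=T_a$.

Suppose that $\ell\ge1$ steps have been taken, the first being action 1 at the gate and the others being taken in counting modes. Let $x_i$ be the number of times action 1 was taken in mode $i$. Induction on $\ell$ and the binomial theorem show that the current belief $b'$ satisfies

$$b'(\alpha)=\mu^\ell\,b(\mathrm{fast})\,x^\alpha,\qquad b'(\mathrm{fast})+b'(\mathrm{slow})=\mu^\ell g,\qquad r(b')=\eta^\ell r(b),$$

where $g=b(\mathrm{fast})+b(\mathrm{slow})$ and $0^0=1$. If $b'$ is in the test mode, (6) becomes

$$Z_1(b')=1+\varepsilon\big(1-\rho^{-1}\big)\mu^\ell g\,\big(r(b)f(x)-1\big).\tag{9}$$

Assume first that $r(b)f\le1$ on $\mathbb N^k$. Then (9) is at most $1$. Since $w(\mathrm{fast})=w(\mathrm{slow})$, multiplication by $e^{-c_1}$ in the test mode scales these two labels by the same positive factor. The next gate belief $N_1(b')$ therefore has ratio $\eta^{\ell+1}r(b)\in(0,r(b))$, and satisfies the same assumption. By induction on the number of rounds, $Z_a\le1$ throughout the nominal orbit of $b$. Lemma 2(a) gives $V(b)=V(N_1(b))=0$.

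Assume instead that $r(b)f(x)>1$ for some $x\in\mathbb N^k$, and follow the actions that reach the test mode with these counts. There, (9) exceeds $1$, so the value is negative by Lemma 2(b). At each earlier step $Z_a=1$, so Lemma 2(b) carries the strict inequality back to $b$. $\Box$

**Proof of Lemma 4.** Suppose that action $a$ leads from mode $m$ to mode $m'$. Every label moves to null with probability at least $1-\lambda$. For beliefs $p$ concentrated on mode $m$, we may therefore write

$$T_ap=(1-\lambda)\nu_{m'}+\lambda Rp,\tag{10}$$

where $R$ is a stochastic kernel from mode $m$ to mode $m'$.

Let $\operatorname{osc}v$ be the largest difference between two entries of $v$ that belong to the same mode, and put $\Omega=\max_{v\in\mathcal V}\operatorname{osc}v$. By (10), $\operatorname{osc}(T_a^\top v)\le\lambda\Omega$ for $v\in\mathcal V$. Moreover, $\operatorname{osc}c_a\le2L$ and

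$$\operatorname{osc}\Big(\log\sum_aq_ae^{-y_a}\Big)\le\max_a\operatorname{osc}y_a.$$

Hence (3) gives $\Omega\le2L+\lambda\Omega$, so $\Omega\le4L$. Since $L\le\rho^4$,

$$\operatorname{osc}(\gamma T_a^\top v)\le4L\lambda\le\tfrac18\qquad\text{for all }v\in\mathcal V.\tag{11}$$

By (4), $p_a$ has the same support as $b$, and $\log(p_a/b)$ varies on this support by at most $2(2L+\frac18)\le\log K$. Both vectors sum to one, so their ratio is at least $1$ somewhere and at most $1$ somewhere. Therefore $b/K\le p_a\le Kb$.

It follows that $u(b')\le\lambda u(p_a)\le\lambda Ku(b)=u(b)/16$. Under the additional hypotheses of the lemma, $b'(\mathrm{fast})=\mu\eta\,p_a(\mathrm{fast})>0$ and $r(b')=\eta\,r(p_a)\le\eta K^2r(b)=r(b)/2$. $\Box$

**Proof of Lemma 5.** Put $b^\circ=be^{-c_1}$. This belief differs from $b$ only in that the coin is $+$ with probability $\rho/(1+\rho)$. Hence $\|b^\circ-b\|_1=2(\rho-1)/(\rho+1)$.

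The stage cost of the split is $J=q_0D(p_0\|b)+q_1D(p_1\|b^\circ)$, where the first term is absent if $q_0=0$. Joint convexity of relative entropy and Pinsker's inequality give

$$J\ge D\big(b\,\|\,q_0b+q_1b^\circ\big)\ge2q_1^2\Big(\frac{\rho-1}{\rho+1}\Big)^2.$$

Action 0 leads to $\nu_{\rm end}$, whose value is zero. Thus $0\ge V(b)=J+\gamma q_1V(b')$, and $V(b')\le-J/q_1$. $\Box$

**Proof of Lemma 6.** Take $v_a$ and $y_a$ as in Lemma 1(b). In a counting mode, $y_a=\gamma T_a^\top v_a$. For each action $a$ that is used, put

$$\omega_a=\langle p_a,y_a\rangle=\gamma V(T_ap_a)\le0.$$

We first show that

$$\omega_a\le\log\langle p_a,e^{y_a}\rangle\le\omega_a/2.\tag{12}$$

Let $p$ be any belief with $\operatorname{supp}p\subseteq\operatorname{supp}p_a$. By (10), joint convexity, and data processing,

$$D(T_ap\|T_ap_a)\le\lambda D(p\|p_a).$$

Apply Lemma 1(c) at the prior $T_ap_a$. Since $V\le0$ and $\gamma\lambda\le\frac14$, we obtain

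$$0\ge\gamma V(T_ap)\ge\langle p,y_a\rangle-\tfrac14D(p\|p_a).$$

Choosing $p$ proportional to $p_ae^{4y_a}$ gives $\log\langle p_a,e^{4y_a}\rangle\le0$.

Now define $\psi(\tau)=\log\langle p_a,e^{\tau y_a}\rangle-\tau\omega_a$ for $\tau\ge0$. Then $\psi(0)=\psi'(0)=0$ and $\psi(4)\le-4\omega_a$. The second derivative $\psi''(\tau)$ is the variance of $y_a$ under the belief proportional to $p_ae^{\tau y_a}$. By (11), this belief has density between $e^{-\tau/8}$ and $e^{\tau/8}$ with respect to $p_a$. A variance is the least mean squared deviation from a constant, so

$$e^{-\tau/8}\psi''(0)\le\psi''(\tau)\le e^{\tau/8}\psi''(0).$$

Integrating twice gives $\psi(1)\le\frac12e^{1/8}\psi''(0)$ and $\psi(4)\ge8e^{-1/2}\psi''(0)$. Since $e^{5/8}<2$,

$$0\le\psi(1)\le\psi(4)/8\le-\omega_a/2,$$

which is (12).

By (4), the vector $p_ae^{y_a}$ is the same for every action used. The middle term of (12) is therefore independent of $a$, and $\omega_a\le\frac12\min_{a'}\omega_{a'}$. On the other hand,

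$$V(b)=\sum_{a'}q_{a'}\big[D(p_{a'}\|b)+\omega_{a'}\big]\ge\min_{a'}\omega_{a'}.$$

Consequently, $V(b')=\omega_a/\gamma\le\omega_a\le V(b)/2$. $\Box$
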